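# Hard-Margin Multiclass Distance Weighted Discrimination Has a Worst-Case Consistency Threshold of Order $K^2$ in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiclass Distance Weighted Discrimination (MDWD) fits all $K$ classes in one optimization problem. It is Fisher consistent, and in its original simulations it did at least as well as One-Versus-One (OVO) DWD. We compare the two methods as the dimension grows with fixed sample sizes, for Gaussian classes with a common spherical covariance and sample sizes within a factor of two. Let $S$ be the signal-to-noise ratio of the closest pair of classes. Hard-margin OVO DWD is consistent once $S\ge1$. We prove that hard-margin MDWD is consistent for all arrangements of the means once $S\ge 23K^2$, and that the order $K^2$ cannot be lowered. For large $K$ there are examples with equal sample sizes and $S$ of order $K^2$ in which its error rate is arbitrarily close to one. With sample sizes $n$ and $2n$, there are such examples that defeat every value of the tuning parameter at once. The examples use widely separated groups of classes. For equal sample sizes we also find the weak-signal limit of hard-margin MDWD: it is the Bayes rule with its centered intercepts halved.

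## 1 Introduction

Distance Weighted Discrimination (DWD), Marron et al. (2007), is a large margin classifier designed for High Dimension Low Sample Size (HDLSS) data. Huang et al. (2010) extended it to $K$ classes, both by combining binary classifiers and by a simultaneous method, MDWD. They proved Fisher consistency, and concluded from simulations that MDWD is always at least as good as the combined methods. They left its HDLSS asymptotics as an open problem.

The binary theory is well developed. Hall et al. (2005) introduced the geometric representation of HDLSS data and used it to find consistency thresholds for DWD and the Support Vector Machine (SVM). Qiao et al. (2010) and Egashira et al. (2021) treated weighted and bias-corrected DWD. In this theory the bias comes from unequal sample sizes or variances. When these are equal, any fixed positive signal-to-noise ratio is enough.

For several classes, Nakayama et al. (2017) obtained consistency of the OVO SVM from conditions on each pair of classes, and Aoshima and Yata (2014) studied a distance-based rule. Simultaneous multiclass SVMs in high dimensions have been studied by Wang et al. (2021), who relate the SVM without intercepts to minimum-norm interpolation, and by Egashira (2024). To our knowledge, earlier work does not determine how much separation MDWD needs when the means are arranged arbitrarily.

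We determine this up to a constant factor for hard-margin MDWD, with spherical Gaussian classes of common variance and comparable sample sizes. The worst-case threshold for the signal-to-noise ratio is of order $K^2$, whereas for OVO DWD it is at most one. The ratio is proportional to the sample size per class, so the simultaneous method can need of order $K^2$ times as many observations. Below a small multiple of $K^2$, almost all classes can be misclassified, even though the Bayes rule is linear and its error tends to zero. Thus Fisher consistency of MDWD cannot be strengthened to an HDLSS guarantee of the kind that OVO DWD has.

Section 2 gives a small example. Section 3 defines the methods and the limiting problem. The theorems are stated in Section 4, and the lower bound examples are constructed in Section 5. Section 6 contains some discussion. All proofs are in the Appendix.

## 2 A Three-Class Example

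Take three Gaussian classes in $R^d$ with identity covariance and equal sample sizes. Let the first coordinates of their means be $\eta\sqrt d$, $2\eta\sqrt d$ and $-3\eta\sqrt d$, and let the other coordinates be zero. For every $\eta>0$, the error of hard-margin OVO DWD tends to zero as $d\to\infty$. For small fixed $\eta$, Theorem 1 below shows that hard-margin MDWD assigns a new observation from Class 1 to Class 2 with probability tending to one.

Class 3 is the easiest class to recognize, and deleting it makes MDWD consistent on the other two. The error is therefore caused by fitting the classes together. The main question is how much signal is needed to rule out such interference.

## 3 Methodology

### 3.1 MDWD and OVO DWD

Class $j$ has training vectors $x_{j1},\dots,x_{jn_j}$. Write $f_k(x)=\langle w_k,x\rangle+\beta_k$ and $\|W\|^2=\sum_k\|w_k\|^2$. A new $x$ is assigned to $\operatorname{argmax}_k f_k(x)$. Only differences of intercepts matter, and we normalize them by $\sum_k\beta_k=0$. For $\tau>0$ let

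$$
\ell_\tau(r)=\begin{cases}1/r,& r\ge\tau,\\ 2/\tau-r/\tau^2,& r<\tau.\end{cases}
$$

Let $\ell_0(r)=1/r$ for $r>0$, and $\ell_0(r)=\infty$ otherwise. After the slack variables are eliminated, the MDWD problem of Huang et al. (2010, Section 4.2) is

$$
\min_{\|W\|\le1,\ \beta}\ \sum_{j=1}^K\sum_{i=1}^{n_j}\sum_{k\ne j}\ell_{1/\sqrt C}\big(f_j(x_{ji})-f_k(x_{ji})\big). \tag{1}
$$

The case $C=\infty$ is *hard-margin MDWD*. Its solution also solves (1) whenever $1/\sqrt C$ is below its smallest margin. For $K=2$, problem (1) is binary DWD up to scaling. OVO DWD trains a binary classifier for each pair of classes and predicts the class with the most votes.

### 3.2 The HDLSS Model and the Limiting Problem

Let $\mu_1,\dots,\mu_K\in R^p$ be distinct, and regard $R^p$ as a subspace of $R^d$. We assume throughout that

$$
x_{ji}\sim N(\sqrt d\,\mu_j,\ \sigma^2I_d),\qquad i=0,1,\dots,n_j,\quad j=1,\dots,K,
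$$

independently, where $x_{j0}$ is a test point. We put $n=\min_j n_j$ and assume that $\nu_j=n_j/n\le2$. The signal-to-noise ratio is

$$
S=\frac{n}{\sigma^2}\min_{j\ne k}\|\mu_j-\mu_k\|^2 .
$$

All probability statements refer to $d\to\infty$ with the other parameters fixed. A method is *consistent* if it classifies all $K$ test points correctly with probability tending to one.

Rescaling the data only reparametrizes $C$. We therefore choose units in which $\sigma^2=n$, so that the smallest distance between the $\mu_j$ is $\sqrt S$.

Let $e_1,\dots,e_K$ be orthonormal vectors orthogonal to $R^p$, and put $z_j=\mu_j+\nu_j^{-1/2}e_j$. The Appendix shows that MDWD is governed by the minimizers of

$$
Q_\tau(W,\beta;P)=\frac12\|W\|^2+\sum_{j\ne k}\nu_j\,\ell_\tau(r_{jk}),\qquad r_{jk}=f_j(z_j)-f_k(z_j)+P_{jk}, \tag{2}
$$

with $P=0$. Nonzero offsets $P$ will be used in the lower bound. The limiting margin of a test point from class $j$ against class $k$ is

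$$
\rho_{jk}=f_j(\mu_j)-f_k(\mu_j)+P_{jk}.
$$

We call class $j$ *lost* if $\rho_{jk}<0$ for some $k$.

At a minimizer of (2), put $q_{jk}=-\nu_j\ell_\tau'(r_{jk})=\nu_j/\max(r_{jk},\tau)^2$. Differentiating in $\beta$ and $W$ gives

$$
D_k:=\sum_{j\ne k}q_{kj}=\sum_{j\ne k}q_{jk},\qquad w_k=\sum_{j\ne k}q_{jk}(z_k-z_j). \tag{3}
$$

If $v_k$ denotes the component of $w_k$ in $R^p$, it follows that

$$
v_k=\sum_{j\ne k}q_{jk}(\mu_k-\mu_j),\qquad r_{jk}=\rho_{jk}+\frac{D_j+q_{jk}}{\nu_j}. \tag{4}
$$

The last term is the part of the training margin that comes from fitting noise. A test point does not receive it.

## 4 Theoretical Properties

### 4.1 Consistency of OVO DWD

The following benchmark is a consequence of the binary theory of Hall et al. (2005). We include a short proof for completeness.

**Proposition 1.** *Hard-margin OVO DWD is consistent if $S\ge1$. For equal sample sizes it is consistent for every $S>0$.*

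### 4.2 MDWD with Weak Signals

A translation of the data is absorbed by the intercepts, so the means may be centered.

**Theorem 1.** *Suppose that the sample sizes are equal and $\mu_j=\eta a_j$, where the $a_j$ are fixed and distinct and $\sum_ja_j=0$. As $\eta\to0$, the minimizer of $Q_0(\cdot\,;0)$ satisfies*

$$
\rho_{jk}=\frac{K^{1/3}\eta^2}{4}\Big(\|2a_j-a_k\|^2-\|a_j\|^2\Big)+O(\eta^4). \tag{5}
$$

*In particular, suppose that $a_k$ is the unique point among $a_1,\dots,a_K$ nearest to $2a_j$. Then for every sufficiently small fixed $\eta>0$, hard-margin MDWD assigns $x_{j0}$ to class $k$ with probability tending to one.*

The Bayes rule compares the scores $\langle\mu_k,x\rangle-\frac12\|\mu_k\|^2$. Formula (5) corresponds to the scores $\langle\mu_k,x\rangle-\frac14\|\mu_k\|^2$, whatever the value of $K$. For two classes the centered means have equal norms, so the change has no effect. For an odd number $K\ge5$ of equally spaced collinear means and small $\eta$, every class except the middle one and the two extremes is lost. This resembles masking in least squares classification (Hastie et al. (2009), Section 4.2), although here the training data are classified perfectly.

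### 4.3 The Consistency Threshold of MDWD

Our upper bound places no condition on $p$ or on the diameter of the set of means.

**Theorem 2.** *If $S\ge23K^2$, then hard-margin MDWD is consistent.*

The main result is the matching lower bound.

**Theorem 3.** *For every $\varepsilon>0$ there is a constant $A_\varepsilon$ such that the following hold for all $K\ge2$, $n\ge1$ and $s>0$.*

*(a) There are means in a plane, with all $n_j=n$ and $S\ge s$, for which, with probability tending to one, hard-margin MDWD correctly classifies at most*

$$
\varepsilon K+A_\varepsilon(1+\sqrt s) \tag{6}
$$

*of the $K$ test points.*

*(b) There are means on a line, with $n_j\in\{n,2n\}$ and $S\ge s$, for which, with probability tending to one, the bound (6) holds simultaneously for every $C\in(0,\infty]$ and every solution of (1).*

Taking $s=(\varepsilon K/A_\varepsilon)^2$ and $K\ge A_\varepsilon/\varepsilon$ gives an asymptotic error rate, averaged over the classes, of at least $1-3\varepsilon$. Hard-margin OVO DWD is consistent in these same examples. Part (b) covers any choice of $C$, including one made after seeing the test points.

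The two parts cannot be merged. With equal sample sizes and sufficiently small $C$, problem (1) is solved by $w_k$ proportional to $\bar x_k-\bar x$, with any intercepts that keep all margins below $1/\sqrt C$. Indeed the loss is then linear, and the intercepts cancel from it. These solutions include the nearest centroid rule, which is consistent.

**Corollary 1.** *Let $S^*(K)$ be the infimum of those $s$ for which hard-margin MDWD is consistent in every model with equal sample sizes and $S\ge s$. There is an absolute constant $c>0$ such that*

$$
cK^2\le S^*(K)\le23K^2\qquad\text{for all }K\ge3 .
$$

*The corresponding threshold for hard-margin OVO DWD is zero.*

## 5 Construction of the Examples

Fix an odd integer $m\ge\max(5,3/\varepsilon)$. Write $K=Gm+m'$ with $0\le m'<m$, and put $\Delta=\sqrt s$. We form $G$ *full groups* of $m$ classes, with means

$$
\mu_{(g,i)}=(gL+i\Delta,\ y_i),\qquad g=1,\dots,G,\quad i=1,\dots,m. \tag{7}
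$$

Each remaining class forms a group by itself, with mean $(gL+\Delta,0)$ and sample size $n$, for $g=G+1,\dots,G+m'$. The spacing $L\ge m\Delta$ will be large. The first coordinates alone ensure that $S\ge s$.

**Example (a).** All sample sizes are $n$, and $y_i=\eta\,(i-(m+1)/2)$. Here $\eta>0$ is small and depends only on $m$.

**Example (b).** All $y_i$ are zero. The first class of each full group has sample size $2n$, and the others have size $n$.

The mechanism is the same in both examples. When $L$ is large, the coefficients of the first coordinate must be ordered from one group to the next. To use that coordinate inside a group, MDWD has to spread out the coefficients of that group. This pushes the coefficients of all groups on one side further from zero, and they all share one norm constraint.

We show that only $O(1+\Delta)$ groups can receive a substantial spread. The other groups behave almost as if the first coordinate were absent. In Example (a) they are left with a weak signal, to which Theorem 1 applies. In Example (b) they are left with only the difference in sample sizes.

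## 6 Discussion

We have found the order of the worst-case HDLSS threshold of hard-margin MDWD. Two effects are involved that have no binary counterpart. The intercepts are biased even with equal sample sizes and variances. In addition, the shared norm constraint can suppress a coordinate that separates every pair of classes well.

The examples are worst cases and do not conflict with the simulation results of Huang et al. (2010), which involve three or four classes. The constant $A_\varepsilon$ and the spacing $L$ come from compactness arguments and are not explicit, and $L$ may depend on $\varepsilon$, $K$, $n$ and $s$. It would be useful to find the threshold when the ratio of the largest to the smallest distance between means is bounded. Our results concern classification, and we make no claim about the use of MDWD for batch adjustment.

## Appendix

### Reduction to the limiting problem

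Define the penalized objective

$$
J_\tau(W,\beta)=\frac12\|W\|^2+\frac1n\sum_j\sum_{i=1}^{n_j}\sum_{k\ne j}\ell_\tau\big(f_j(x_{ji})-f_k(x_{ji})\big).
$$

For large $d$ the training vectors are almost surely linearly independent.

**Lemma 1.** *For linearly independent training vectors, every solution of (1) is a positive multiple of a minimizer of $J_\tau$ for some $\tau\in[0,\infty)$, with $\tau=0$ when $C=\infty$.*

**Proof.** By independence, some direction in $W$ increases all margins. Hence Slater's condition holds, and a solution minimizes $\lambda\|W\|^2/2$ plus $1/n$ times the loss, for some $\lambda\ge0$. The same direction strictly lowers the loss, so $\lambda>0$. Now substitute $(W,\beta)=c(W',\beta')$ with $c=\lambda^{-1/3}$, and use $\ell_\tau(cr)=c^{-1}\ell_{\tau/c}(r)$. □

**Lemma 2.** *Consider $J_\tau$ with linearly independent training vectors, or $Q_\tau$. Minimizers exist and share the same $W$, and the minimizer is unique when $\tau=0$. Suppose that $\tau$, the training vectors and the offsets converge, with finite limiting $\tau$ and independent limiting vectors. Then any corresponding sequence of minimizers is bounded, and its limit points minimize the limiting objective.*

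**Proof.** The function $\ell_\tau(r)$ is nonincreasing in $\tau$, and jointly continuous as a map into $(0,\infty]$. By independence, some fixed $W$ makes all limiting margins greater than one. So the optimal values are eventually bounded.

A bound on the objective bounds $W$ and bounds all margins from below. It therefore bounds every $\beta_j-\beta_k$ from below, and so bounds $\beta$. Joint continuity gives existence and the claim about limit points. The uniqueness claims follow from strict convexity of $\|W\|^2$ and of $1/r$. □

We now apply the geometric representation of Hall et al. (2005). By the law of large numbers, the Gram matrix $G_d$ of all the vectors $x_{ji}/\sqrt d$ converges in probability to the Gram matrix $G^\circ$ of the *ideal data*

$$
x^\circ_{ji}=\mu_j+\sqrt n\,e_{ji},
$$

where the $e_{ji}$ are orthonormal and orthogonal to $R^p$. The matrix $G^\circ$ is invertible. If $X^\circ$ has the ideal data as columns, then $X^\circ(G^\circ)^{-1/2}G_d^{1/2}$ has Gram matrix $G_d$ and converges to $X^\circ$.

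The optimal $w_k$ for $J_\tau$ lie in the span of the training vectors, so the optimal scores depend only on the Gram matrix. We may therefore regard the data as lying in a fixed Euclidean space and converging in probability to the ideal data.

At the ideal data, the optimal $W$ is unique, and hence invariant under permutations of $e_{j1},\dots,e_{jn_j}$. Each $w_k$ thus lies in the span of $R^p$ and the vectors $e_j=n_j^{-1/2}\sum_{i\ge1}e_{ji}$. On this span, training points of class $j$ project to $z_j$ and the test point projects to $\mu_j$. So a minimizer of $J_\tau$ at the ideal data minimizes $Q_\tau(\cdot\,;0)$ and has test margins $\rho_{jk}$. By Lemma 2, the test margins of the minimizer of $J_0$ converge in probability to $\rho_{jk}$.

**Proof of Proposition 1:** Consider two classes with $\delta=\|\mu_1-\mu_2\|$. By (3), $q_{12}=q_{21}=q$ and $w_1=-w_2=q(z_1-z_2)$. Therefore

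$$
r_{12}+r_{21}=2q(\delta^2+\nu_1^{-1}+\nu_2^{-1}),\qquad r_{12}/r_{21}=\sqrt{\nu_1/\nu_2}.
$$

By (4), $\rho_{12}=r_{12}-2q/\nu_1$. This is positive exactly when $\delta^2>\nu_2^{1/2}\nu_1^{-3/2}-\nu_2^{-1}$. The right side is zero for equal sizes and is always at most $\sqrt2-1/2<1$. Hence the true class wins all of its comparisons with probability tending to one. □

### Weak signals

**Proof of Theorem 1:** Near the minimizer for $\eta=0$, the objective is smooth in $(\eta,W,\beta)$. Its Hessian in $(W,\beta)$ is positive definite on $\sum_k\beta_k=0$. By the implicit function theorem the minimizer is smooth in $\eta$. The symmetry $(\eta,v)\mapsto(-\eta,-v)$ shows that $r$, $q$ and $\beta$ are even in $\eta$. A dot will denote the coefficient of $\eta^2$.

At $\eta=0$, symmetry gives $\beta=0$, $r_{jk}=\theta$ and $q_{jk}=\theta^{-2}$ for some $\theta>0$. Equation (4) gives $\theta^3=K$, and then $v_k=\eta\theta a_k+O(\eta^3)$. Thus

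$$
\dot\rho_{jk}=\theta\langle a_j-a_k,a_j\rangle+\dot\beta_j-\dot\beta_k. \tag{8}
$$

Since $r_{jk}=q_{jk}^{-1/2}$, we have $\dot r_{jk}=-(K/2)\dot q_{jk}$. So (4) yields

$$
(K/2+1)\dot q_{jk}+\dot D_j=-\dot\rho_{jk}.
$$

Sum this first over $k\ne j$, and separately over $j\ne k$. Using (3), we obtain

$$
\frac{3K}2\dot D_j=-K\theta\|a_j\|^2-K\dot\beta_j,\qquad
\frac K2\dot D_k+\sum_j\dot D_j=K\dot\beta_k-\theta\sum_j\|a_j\|^2 .
$$

The second equation says that $\dot D_k-2\dot\beta_k$ does not depend on $k$. The first then gives $\dot\beta_k=-\theta\|a_k\|^2/4$ up to a common constant. Substitution in (8) proves (5). The last assertion follows because the limiting prediction minimizes $\rho_{jk}$ over $k$, where $\rho_{jj}=0$. □

### The upper bound

Let $u(x)=x/\|x\|$ for $x\ne0$ and $u(0)=0$. Put

$$
h(x,y)=\|y\|+\langle u(x-y),y\rangle\ge0 .
$$

**Lemma 3.** *Let $X$ be a finite subset of a Euclidean space whose points have norms at least one and mutual distances at least one. Put $N(x)=\sum_{y\in X}h(x,y)$. Then $\sum_{x\in X}1/N(x)\le65$.*

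**Proof.** Consider the shell of points with $R\le\|x\|<2R$, where $R=2^t$ and $t\ge0$. Let it contain $M\ge1$ points. We prove two lower bounds on $N$ in the shell.

First, for $x,y$ in the shell, the triangle inequality gives

$$
h(x,y)+h(y,x)=\|x\|+\|y\|-\|x-y\|\ge R\big(2-\|u(x)-u(y)\|\big).
$$

For any $l$ points of the shell, the average of $\|u(x)-u(y)\|^2$ over their $l^2$ ordered pairs is at most $2$. The sum of $N$ over these points is therefore at least $Rl^2(2-\sqrt2)/2\ge Rl^2/4$. So the $l$th smallest value of $N$ in the shell is at least $Rl/4$.

Second, fix $x$ in the shell. Shell points at distance less than $1/4$ from the line spanned by $x$ have projections on that line more than $\sqrt3/2$ apart. There are thus at most $1+8R/\sqrt3\le6R$ of them.

Let $y$ be any other shell point, at distance $b\ge1/4$ from the line. Let $\phi$ be the angle at $y$ in the triangle $0,x,y$. Computing the area in two ways gives $\|x\|b=\|y\|\,\|x-y\|\sin\phi$. Since $\|x-y\|\le3\|x\|$,

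$$
h(x,y)=\|y\|(1-\cos\phi)\ge\frac{\|y\|\sin^2\phi}{2}\ge\frac{b^2}{18\|y\|}\ge\frac1{576R}.
$$

If $M\ge12R$, there are at least $M/2$ such $y$, so $N(x)\ge M/(1152R)$.

For $M\ge12R$, the two bounds show that the shell contributes at most

$$
\frac4R\int_0^M\min\Big(\frac1l,\frac{288R^2}M\Big)\,dl=\frac4R\big(1+\log(288R^2)\big).
$$

For $M<12R$, the first bound gives $(4/R)(1+\log M)$, which is smaller. The sum over $t\ge0$ is at most $8(1+\log1152)<65$. □

**Proof of Theorem 2:** Let $\Delta=\sqrt S$, and let $(W,\beta)$ minimize $Q_0(\cdot\,;0)$. We bound $\|W\|$, then the $D_j$, and then apply (4).

Optimality under rescaling of $(W,\beta)$ shows that the loss equals $\|W\|^2$. The minimum is therefore $\frac32\|W\|^2$. For $c>0$, compare with the functions

$$
\tilde f_k(x)=c\sum_i\langle u(\mu_k-\mu_i),\,x-\mu_i\rangle ,
$$

whose slopes are proportional to the spatial ranks of the means (Möttönen and Oja (1995)). Their total squared norm is at most $c^2K^3$, and

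$$
\tilde f_j(z_j)-\tilde f_k(z_j)=c\sum_{i\ne j}h(\mu_k-\mu_j,\ \mu_i-\mu_j).
$$

For each $j$, apply Lemma 3 to $\{(\mu_i-\mu_j)/\Delta:i\ne j\}$. Since $\nu_j\le2$, the objective at $\tilde f$ is at most $c^2K^3/2+130K/(c\Delta)$. Minimizing over $c$ gives

$$
\|W\|^2\le K(130K/\Delta)^{2/3}. \tag{9}
$$

Next fix a class $i$. The convex function $\varphi(x)=\|x-\mu_i\|$ has subgradient $u_k=u(\mu_k-\mu_i)$ at $\mu_k$. By (3), $\sum_{j\ne k}q_{jk}(\varphi(\mu_j)-\varphi(\mu_k))=0$. Hence (4) gives

$$
\sum_k\langle u_k,v_k\rangle=\sum_{j\ne k}q_{jk}\big[\varphi(\mu_j)-\varphi(\mu_k)-\langle u_k,\mu_j-\mu_k\rangle\big]\ge\Delta D_i .
$$

The inequality holds because all brackets are nonnegative and those with $k=i$ are at least $\Delta$. The left side is at most $\sqrt K\|W\|$. With $D=\max_iD_i$, inequality (9) now gives $D^{3/2}\le\sqrt{130}\,K^2/S$.

Finally, $r_{jk}=(\nu_j/q_{jk})^{1/2}\ge D^{-1/2}$. By (4),

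$$
\rho_{jk}\ge D^{-1/2}-2D\ge D^{-1/2}\big(1-2\sqrt{130}\,K^2/S\big)>0,
$$

since $2\sqrt{130}<23$. □

### The lower bound

Put $T=\{0\}$ in Example (a) and $T=[0,\infty)$ in Example (b). The *group problem* is (2) for $m$ classes with scalar means $y_i$ and the weights $\nu_i$ of a full group. The $z_i$ remain independent when the means coincide, so (3), (4) and Lemma 2 apply to it.

Let $H_\tau(P)$ be the minimum of the group problem. This function is convex and finite, and hence continuous. Write $|P|=\max_{i\ne k}|P_{ik}|$.

**Lemma 4.** *In either example there are $B,\gamma>0$, depending only on $m$, such that for all $\tau\in T$:*

*(i) $H_\tau(P)\ge H_\tau(0)-B|P|$ for every $P$;*

*(ii) if $|P|\le\gamma$, every minimizer of the group problem loses at least $m-3$ classes.*

**Proof.** (i) Take a minimizer at $P=0$. Joint convexity gives $H_\tau(P)\ge H_\tau(0)-\sum q_{ik}P_{ik}$. By (3), the $e_i$ coordinate of $w_i$ is $D_i/\sqrt{\nu_i}$. Also $\|W\|^2/2\le H_\tau(0)\le H_0(0)$. Thus

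$$
\sum_{i\ne k}q_{ik}=\sum_iD_i\le\sqrt{2m}\,\|W\|\le2\sqrt{mH_0(0)}=:B .
$$

(ii) In Example (a), apply (5) with $a_i=i-(m+1)/2$. If $0<|a_i|<(m-1)/2$ and $k$ is the outward neighbor of $i$, then $|2a_i-a_k|=|a_i|-1$. We fix $\eta$ so small that these $m-3$ classes are lost at $P=0$. By Lemma 2 they remain lost for small $|P|$.

In Example (b), first let $P=0$. The $q_{ik}$ are determined by $W$, so they are invariant under permutations of classes $2,\dots,m$. By (3), there are $a,b>0$ with $q_{1k}=q_{k1}=a$ and $q_{kl}=b$ for distinct $k,l\ge2$. The nonincreasing function $\alpha=-\ell_\tau'$ satisfies

$$
\alpha(r_{1k})=a/2,\qquad\alpha(r_{k1})=a,\qquad\alpha(r_{kl})=b.
$$

Hence $r_{1k}>r_{k1}$ and $r_{1k}=(a/2)^{-1/2}$. By (4), $\xi=\beta_1-\beta_k$ is then the same for all $k\ge2$, and

$$
r_{1k}=\xi+ma/2,\qquad r_{k1}=-\xi+2a+(m-2)b,\qquad r_{kl}=a+(m-1)b.
$$

Suppose that $\xi\le0$. If $b<a$, then $r_{k1}>r_{kl}$, which forces $a\le b$. If $b\ge a$, then $r_{k1}\ge ma>r_{1k}$. Both are contradictions. So $\xi>0$, and every minimizer loses classes $2,\dots,m$. By Lemma 2 and compactness, there is $\gamma\in(0,1]$ such that this remains true for all $|P|\le\gamma$ and $\tau\in[0,m]$.

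Now let $\tau\ge m$, $|P|\le1$ and $k\ge2$. If $r_{ik}\le\tau$ for all $i\ne k$, then

$$
\sum_{i\ne k}q_{ik}=m\tau^{-2}>(m-1)\tau^{-2}\ge\sum_{i\ne k}q_{ki},
$$

contrary to (3). So some $r_{ik}>\tau$, and (4) gives $\rho_{ik}>\tau-m\tau^{-2}>2$. Since the means coincide, $\rho_{ik}+\rho_{ki}=P_{ik}+P_{ki}\le2$. Thus $\rho_{ki}<0$ and class $k$ is lost. □

Let $t_{gi}$ denote the first coordinate of $w_{(g,i)}$, and define offsets $P^g_{ik}(t)=(t_{gi}-t_{gk})\,i\Delta$. Consider the problem

$$
\min_t\ \frac12\sum_{g,i}t_{gi}^2+\sum_{g=1}^GH_\tau(P^g(t))\qquad\text{subject to }\max_it_{gi}\le\min_it_{g+1,i}. \tag{10}
$$

The quadratic term and the constraints involve all groups, including the single classes. Call a full group *active* if $|P^g(t)|>\gamma$.

**Lemma 5.** *For $\tau\in T$, the solution of (10) has at most $3+2\Delta\sqrt{2Bm/\gamma}$ active groups.*

**Proof.** Let $R_g=\max_it_{gi}-\min_it_{gi}$. Since $|P^g|\le m\Delta R_g$, an active group has $R_g>R_*:=\gamma/(m\Delta)$. Suppose that there are $a\ge1$ active groups whose coefficients are all nonnegative, and let $g$ be the first of them.

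For small $\delta>0$, contract the coefficients of group $g$ toward their minimum by the factor $1-\delta$. Subtract $\delta R_g$ from all coefficients of later groups. The constraints still hold, and the quadratic term of group $g$ does not increase. Only the offsets of group $g$ change. By convexity and Lemma 4(i),

$$
H_\tau((1-\delta)P^g)-H_\tau(P^g)\le\delta\big(H_\tau(0)-H_\tau(P^g)\big)\le\delta Bm\Delta R_g .
$$

The quadratic terms of the later groups change by $-\delta R_g\sum_{g'>g}\sum_it_{g'i}+O(\delta^2)$. Optimality therefore requires

$$
\sum_{g'>g}\sum_it_{g'i}\le Bm\Delta .
$$

All coefficients in this sum are nonnegative. Those of the $l$th active group after $g$ are at least $lR_*$. Hence $mR_*a(a-1)/2\le Bm\Delta$, which gives $a\le1+\Delta\sqrt{2Bm/\gamma}$.

The mirror argument gives the same bound for active groups whose coefficients are all nonpositive. At most one group has coefficients of both strict signs. □

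Put $Z=3K/m+4m+2m\Delta\sqrt{2Bm/\gamma}$.

**Lemma 6.** *Fix $\tau_1<\infty$. For all sufficiently large $L$ and all $\tau\in T\cap[0,\tau_1]$, every minimizer of $Q_\tau(\cdot\,;0)$ for the $K$ classes of Section 5 loses all but at most $Z$ classes.*

**Proof.** Take any sequence of minimizers with $L\to\infty$ and with $\tau\to\tau_*\in T\cap[0,\tau_1]$. It suffices to prove the conclusion eventually along a subsequence. Let $E$ be the minimum of (10) at $\tau_*$.

Introduce local intercepts $c_{gi}=\beta_{(g,i)}+t_{gi}gL$. Let $\tilde w_{gi}$ be the component of $w_{(g,i)}$ along the second coordinate and the vectors $e_j$ of its own group. The training and test margins within group $g$ are then exactly those of the group problem at $(\tilde w_g,c_g)$, with offsets $P^g(t)$.

*Upper estimate.* Take $t$ satisfying the constraints in (10) strictly. In each full group, use a minimizer of the group problem at $\tau_*$ and $P^g(t)$. Set all other components of $W$, and the local intercepts of the single classes, to zero. Choose numbers $\Gamma_g$ with

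$$
\max_it_{gi}<\Gamma_{g+1}-\Gamma_g<\min_it_{g+1,i},
$$

and add $L\Gamma_g$ to the local intercepts of group $g$. The margin of class $(g,i)$ against class $(g',k)$, for $g'\ne g$, is

$$
L\big[\Gamma_g-\Gamma_{g'}-(g-g')t_{g'k}\big]+O(1).
$$

The bracket is positive both for $g>g'$ and for $g<g'$, so all losses between groups tend to zero. The objective thus tends to the value of (10) at $t$. Strictly feasible $t$ are dense in the feasible set, so $\limsup\min Q_\tau\le E$.

*Lower estimate.* It follows that along our sequence $W$ is bounded and all margins are bounded below. In particular the differences $c_{gi}-c_{gk}$ are bounded. Pass to a subsequence on which these differences and $W$ converge.

For $g>g'$, the two margins between classes $(g,i)$ and $(g',k)$ add up to $(t_{gi}-t_{g'k})(g-g')L+O(1)$. Hence the limiting $t$ satisfies the constraints in (10). Drop from the objective the losses between groups, and the components of $W$ other than $t$ and the $\tilde w_g$ of full groups. At the limit we obtain

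$$
E\ \ge\ \frac12\|t\|^2+\sum_{g=1}^GQ^{\rm group}_{\tau_*}(\tilde w_g,c_g;P^g(t))\ \ge\ \frac12\|t\|^2+\sum_{g=1}^GH_{\tau_*}(P^g(t))\ \ge\ E .
$$

Thus $t$ solves (10), and each $(\tilde w_g,c_g)$ minimizes its group problem.

By Lemma 4(ii), every inactive full group loses at least $m-3$ classes in the limit. The test margins within groups converge, so these classes are eventually lost along the subsequence. By Lemma 5, the remaining classes number at most

$$
3G+m\big(3+2\Delta\sqrt{2Bm/\gamma}\big)+m'\le Z.\qquad\square
$$

It remains to treat large $\tau$ in Example (b). We use the exchange of two score functions familiar from proofs of Fisher consistency (Zhang (2004); Huang et al. (2010)).

**Lemma 7.** *Given $K$ and $\Lambda$, there is $\tau_1<\infty$ with the following property. Suppose that $n_j=2n$, $n_k=n$, and all training vectors of classes $j$ and $k$ lie within distance $\Lambda$ of a point $x_0$. Then for $\tau\ge\tau_1$, every minimizer of $J_\tau$ has $f_j(x_0)>f_k(x_0)$.*

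**Proof.** Put $F=f/\tau$ and $V(F,y)=\sum_{l\ne y}\ell_1(F_y-F_l)$. Then

$$
\tau J_\tau=\frac\tau2\|W\|^2+\mathcal L(F),\qquad\mathcal L(F)=\frac1n\sum_y\sum_{i=1}^{n_y}V(F(x_{yi}),y).
$$

Comparison with $f=0$ gives $\|W\|^2\le8K^2/\tau$. So $F(x)=F(x_0)+o(1)$ on the training vectors of classes $j$ and $k$. Here and below, $o(1)$ refers to $\tau\to\infty$ and depends only on $K$ and $\Lambda$. Recall that $|\ell_1'|\le1$ and that $\ell_1'$ is $2$-Lipschitz.

Suppose that $F_k(x_0)\ge F_j(x_0)$. Exchanging the functions $F_j$ and $F_k$ preserves $\|W\|$ and the losses of all other classes. It changes $\mathcal L$ by

$$
(2-1)\big[V(F(x_0),k)-V(F(x_0),j)\big]+o(1)\le o(1),
$$

because $\ell_1$ is decreasing. Let $\bar F$ be the average of $F$ and its exchanged version. By convexity its norm term is no larger, and $\mathcal L(\bar F)\le\mathcal L(F)+o(1)$. Also $\bar F_j=\bar F_k$.

Now add $\delta$ to $\bar F_j$ and subtract $\delta$ from $\bar F_k$. At $\delta=0$, the loss of an observation $x$ has derivative $\psi(x)$ in class $j$, $-\psi(x)$ in class $k$, and zero in the other classes, where

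$$
\psi(x)=2\ell_1'(0)+\sum_{l\ne j,k}\ell_1'\big(\bar F_j(x)-\bar F_l(x)\big)\le-2 .
$$

The derivative of $\mathcal L$ is therefore $(2-1)\psi(x_0)+o(1)\le-2+o(1)$. The second order remainder is at most $8K^2\delta^2$. With $\delta=1/(8K^2)$, the loss is at most $\mathcal L(F)-\delta+o(1)$. For large $\tau$ this contradicts optimality. □

**Proof of Theorem 3:** Take $A_\varepsilon=\max(4m,\,2m\sqrt{2Bm/\gamma})$, using the larger value from the two examples. Then $Z$ is at most the quantity in (6). The theorem is trivial for $K<m$, so assume $K\ge m$.

In Example (a) put $\tau_1=0$. In Example (b) take $\tau_1$ from Lemma 7 with $\Lambda=m\Delta+\sqrt{2n}+1$. This choice does not depend on $L$. Now fix $L$ as in Lemma 6.

We claim that for all data in some neighborhood of the ideal data, and all $\tau\in T\cap[0,\tau_1]$, every minimizer of $J_\tau$ classifies at most $Z$ test points correctly. Otherwise take counterexamples whose data converge to the ideal data. By Lemma 2, a subsequence of their minimizers converges to a minimizer at the ideal data. By Lemma 6, this limit gives all but at most $Z$ test points a strictly negative margin. Those margins are eventually negative along the subsequence, which is a contradiction.

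In Example (b), suppose also that each observation is within $1/2$ of its ideal position. For $\tau\ge\tau_1$, apply Lemma 7 to the classes $(g,1)$ and $(g,i)$, $i\ge2$, with $x_0$ the test point of class $(g,i)$. All these test points are misclassified, so at most $G+m'\le Z$ test points are correct.

The data lie in the required neighborhood with probability tending to one. Lemma 1 transfers the conclusion to the solutions of (1). □

**Proof of Corollary 1:** The upper bound is Theorem 2. For $K\ge8A_{1/2}$, apply Theorem 3(a) with $\varepsilon=1/2$ and $s=(K/(4A_{1/2}))^2$. The bound (6) is then at most $7K/8$, so $S^*(K)\ge s$.

For each of the finitely many remaining $K\ge3$, take $a_1=1$ and $a_2=2$, and let $a_3,\dots,a_K$ be distinct negative numbers with sum $-3$. Theorem 1 shows that $S^*(K)>0$. The statement about OVO DWD is Proposition 1. □
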